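\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Central Limit Theorem\\ for the Dynamic Taylor's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor's law relates the variance of a population to a power of its mean. In the dynamic version of De la Pe\~na, Doukhan and Salhi, the variance is the long-run variance of a stationary series, and it is estimated from squared block sums. Their main result is a central limit theorem (CLT) for these squares, under strong mixing or $\theta$-weak dependence. We give a short self-contained proof. It applies one elementary lemma twice, first inside a block and then across the blocks. It uses no gaps between blocks, no covariances between squared blocks and no moment of a block sum of order above four. The admissible block sizes widen from $n^{2/3}\ll p_n\ll n$ to $n^{1/3}\ll p_n\ll n$. We also deduce the limit law of the Taylor statistic, with a corrected normalisation.
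\end{abstract}

\section{Introduction}

In many families of populations the variance is close to a constant times a power of the mean. This regularity is called Taylor's law; see \cite{EBK} for a survey. For a single trajectory of a stationary process $(X_j)_{j\in\Z}$ with mean $m$, De la Pe\~na, Doukhan and Salhi \cite{DDS} proposed the dynamic form $\sigma^2=c\,m^\beta$, where
\[
\sigma^2=\sum_{j\in\Z}\gamma_j,\qquad \gamma_j=\cov(X_0,X_j).
\]
Their statistic cuts the sample into blocks, and its limit theory rests on a CLT for the squared block sums, Theorem 3.3 of \cite{DDS}. (All references to \cite{DDS} concern the arXiv version.)

The proof in \cite{DDS} checks the three hypotheses of the dependent Lindeberg lemma of \cite{BDLR}. For the first, it bounds covariances between squared blocks, treating adjacent and distant blocks separately. For the second, it opens a gap between consecutive blocks and, under weak dependence, truncates the block sums. For the third, it calls on an inequality of \cite{DD} for moments of order greater than four.

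We avoid all three steps by conditioning on the past. A squared normalised block of length $p$ has conditional mean $\sigma^2+\OO(1/p)$ in $\LL^1$, even given the immediate past, so gaps are unnecessary. The block itself is asymptotically Gaussian given the past, and its fourth moment tends to the Gaussian value. These two facts yield both the conditional variance of the square and the Lindeberg condition, so higher moments are unnecessary too. The two notions of dependence are distinguished only in one covariance lemma, and the only result on dependent variables that we quote is Ibragimov's inequality for bounded variables.

The closest earlier argument is that of Chakraborty, Bhattacharya and Khare \cite{CBK}. They also condition squared blocks on the past, and they obtain the same limit for the same block sizes. Their setting is a reversible, geometrically ergodic Markov chain with eight moments, and their estimates use its spectral gap. Other CLTs for this ``batch means'' estimator appear in \cite{SG,PB}. Our individual tools are classical. Lemma \ref{lind} is a stationary form of the Lindeberg--L\'evy argument, as in Dvoretzky \cite{Dv}, and its first application is a special case of the conditional CLT of Dedecker and Merlev\`ede \cite{DM}. Deducing uniform integrability from the convergence of a moment is the idea of \cite[Theorem 3.6]{Bi}. Lemma \ref{covlem} is the usual truncation bound, as in \cite{DL}. We prove each of these in the form needed. Our contribution is to combine them into a short proof under the hypotheses of \cite{DDS}.

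Section \ref{s2} defines the statistics and states the assumptions. Section \ref{s3} proves the limit theorems, and Section \ref{s4} draws a confidence interval from them. The Appendix contains the definitions of the dependence coefficients and the moment computations.

\section{Self-normalised sums}\label{s2}

Let $(X_j)_{j\in\Z}$ be a strictly stationary real sequence with mean $m>0$. Given a block size $p_n\in\{1,\dots,n\}$, put $k_n=\lfloor n/p_n\rfloor$ and
\[
Y_i^{(n)}=\frac1{p_n}\sum_{j=(i-1)p_n+1}^{ip_n}X_j,\qquad
\overline Y^{(n)}=\frac1{k_n}\sum_{i=1}^{k_n}Y_i^{(n)},\qquad
G_{i,n}=\sqrt{p_n}\,\big(Y_i^{(n)}-m\big).
\]
The centred sum of squares and the Taylor statistic of order $\beta>0$ are
\[
\mathcal G_n=\frac1{m^2\sqrt{k_n}}\sum_{i=1}^{k_n}\big(G_{i,n}^2-\E G_{i,n}^2\big),\qquad
T_\beta^{(n)}=\frac{\sum_{i=1}^{k_n}\big(Y_i^{(n)}-\overline Y^{(n)}\big)^2}{(k_n-1)\big(\overline Y^{(n)}\big)^\beta},
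\]
with $T_\beta^{(n)}=0$ if $\overline Y^{(n)}\le0$.

The assumptions on the process are those of \cite[Theorem 3.3]{DDS}. With the coefficients of Appendix \ref{a1}, we require that for some $r>4$
\begin{equation}\label{dep}
\E|X_0|^r<\infty\quad\text{and}\quad
\left\{\begin{array}{lll}
\text{either}&\alpha(q)=\OO(q^{-\alpha})&\text{with }\alpha>2r/(r-4),\\[2pt]
\text{or}&\theta(q)=\OO(q^{-\theta})&\text{with }\theta>2(r-2)/(r-4),
\end{array}\right.
\end{equation}
and that the fourth order cumulants satisfy
\begin{equation}\label{cum}
\sum_{i,j,l\ge1}|\kappa(X_0,X_i,X_j,X_l)|<\infty.
\end{equation}
Of the blocks we ask only that
\begin{equation}\label{blocks}
k_n\to\infty\qquad\text{and}\qquad k_n/p_n^2\to0.
\end{equation}

\begin{rmk}[Block sizes]
The condition $k_n\to\infty$ is part of the setting of \cite{DDS}. Their theorem also assumes $k_n^3q_n/n\to0$ for gap lengths $q_n\ge1$, together with a decay condition on $\alpha(q_n)$ or $\theta(q_n)$. Since $n\le2k_np_n$, this forces $k_n^2/p_n\to0$, which implies \eqref{blocks}. Theorem \ref{main} below therefore contains their theorem.
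\end{rmk}

\section{Limit theory in distribution}\label{s3}

Write $\F_s=\sigma(X_j:j\le s)$, $\E_s=\E(\,\cdot\mid\F_s)$ and
\[
\xi_j=X_j-m,\qquad S_p=\xi_1+\dots+\xi_p,\qquad \Gamma_p=S_p/\sqrt p,
\]
so that $G_{1,n}=\Gamma_{p_n}$. The letter $C$ denotes constants that depend only on the law of the process and the exponents in \eqref{dep}. The assumptions on the process enter only through the following estimates, which are proved in Appendix \ref{a2} by expanding powers of $S_p$.

\begin{prop}\label{mom}
Under \eqref{dep} and \eqref{cum}, the series defining $\sigma^2$ converges absolutely, and
\[
\|\E_0\Gamma_p\|_1\le\frac C{\sqrt p},\qquad
\|\E_0\Gamma_p^2-\sigma^2\|_1\le\frac Cp,\qquad
\lim_{p\to\infty}\E\Gamma_p^4=3\sigma^4 .
\]
\end{prop}

The next lemma is the one that we use twice. In it $k$, $\ell$ and the measurable function $w:\R^\ell\to\R$ all depend on an index $n\to\infty$, which we omit.

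\begin{lemma}\label{lind}
Let $W_j=w(X_{(j-1)\ell+1},\dots,X_{j\ell})$, and let $v\ge0$ be a constant. Suppose that $k\to\infty$, that the variables $W_1^2$ are uniformly integrable, and that
\[
\sqrt k\,\|\E_0W_1\|_1\to0,\qquad \|\E_0W_1^2-v\|_1\to0 .
\]
Then, for every $t\in\R$,
\[
\big\|\E_0\,e^{\ii t(W_1+\dots+W_k)/\sqrt k}-e^{-vt^2/2}\big\|_1\to0 .
\]
In particular $(W_1+\dots+W_k)/\sqrt k\to\NN(0,v)$ in distribution.
\end{lemma}

\begin{proof}
Put $\lambda=1-vt^2/(2k)$, which lies in $[0,1]$ for large $n$, and $\delta=\|\E_0e^{\ii tW_1/\sqrt k}-\lambda\|_1$. The bound $|e^{\ii x}-1-\ii x+x^2/2|\le x^2\min(1,|x|)$ gives
\[
k\delta\le|t|\sqrt k\,\|\E_0W_1\|_1+\frac{t^2}2\|\E_0W_1^2-v\|_1
+t^2\,\E\Big[W_1^2\min\Big(1,\frac{|tW_1|}{\sqrt k}\Big)\Big]\to0,
\]
where the last term vanishes by uniform integrability. Let $P_j=e^{\ii t(W_1+\dots+W_j)/\sqrt k}$, with $P_0=1$. Since $P_{j-1}$ is $\F_{(j-1)\ell}$-measurable,
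\[
\E_0P_j-\lambda\,\E_0P_{j-1}=\E_0\Big[P_{j-1}\big(\E_{(j-1)\ell}\,e^{\ii tW_j/\sqrt k}-\lambda\big)\Big].
\]
By stationarity this has $\LL^1$ norm at most $\delta$. Iterating gives $\|\E_0P_k-\lambda^k\|_1\le k\delta\to0$. Finally, $\lambda^k\to e^{-vt^2/2}$.
\end{proof}

\begin{thm}\label{main}
Under \eqref{dep}, \eqref{cum} and \eqref{blocks},
\[
\mathcal G_n\to\NN\Big(0,\frac{2\sigma^4}{m^4}\Big)\qquad\text{in distribution.}
\]
\end{thm}

\begin{proof}
Let $Z\sim\NN(0,\sigma^2)$; the case $\sigma=0$ is allowed.

\paragraph*{\underline{Inside a block.}}
Let $p\to\infty$, and take $k=\lfloor p^{1/3}\rfloor$, $\ell=\lfloor p/k\rfloor$ and $W_1=\Gamma_\ell$. By Proposition \ref{mom}, $\E W_1^4$ is bounded and
\[
\sqrt k\,\|\E_0W_1\|_1\le C\sqrt{k/\ell}\to0,\qquad \|\E_0W_1^2-\sigma^2\|_1\to0 .
\]
So Lemma \ref{lind} applies to $(W_1+\dots+W_k)/\sqrt k=\Gamma_{k\ell}$. Since $0\le p-k\ell<k$ and $\E S_j^2\le Cj$ for all $j$, we have $\|\Gamma_p-\Gamma_{k\ell}\|_2\le C\sqrt{k/p}\to0$. Hence $\|\E_0e^{\ii t\Gamma_p}-\E e^{\ii tZ}\|_1\to0$ for every $t$. A smooth function $f$ with compact support has an integrable Fourier transform, so Fourier inversion and dominated convergence give
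\begin{equation}\label{cclt}
\|\E_0f(\Gamma_p)-\E f(Z)\|_1\to0 .
\end{equation}

\paragraph*{\underline{Passing to the square.}}
Let $h(x)=(x^2-\sigma^2)^2$. Proposition \ref{mom} gives $\E h(\Gamma_p)\to2\sigma^4=\E h(Z)$. Given $\varepsilon>0$, multiply $h$ by a smooth cut-off to obtain a compactly supported $f$ with $0\le f\le h$ and $\E(h-f)(Z)<\varepsilon$. By \eqref{cclt},
\[
\|h(\Gamma_p)-f(\Gamma_p)\|_1=\E h(\Gamma_p)-\E f(\Gamma_p)\to\E(h-f)(Z)<\varepsilon .
\]
Thus, for all large $p$, $h(\Gamma_p)$ lies within $\varepsilon$ in $\LL^1$ of a variable bounded by $\|f\|_\infty$. Using \eqref{cclt} again, $\limsup_p\|\E_0h(\Gamma_p)-2\sigma^4\|_1\le2\varepsilon$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{sq}
(h(\Gamma_p))_{p\ge1}\text{ is uniformly integrable}\qquad\text{and}\qquad\|\E_0h(\Gamma_p)-2\sigma^4\|_1\to0 .
\end{equation}

\paragraph*{\underline{Across the blocks.}}
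Now take $k=k_n$, $\ell=p_n$ and $W_i=G_{i,n}^2-\sigma^2$. Then $W_1^2=h(\Gamma_{p_n})$ and $p_n\to\infty$. By Proposition \ref{mom} and \eqref{blocks},
\[
\sqrt{k_n}\,\|\E_0W_1\|_1\le C\sqrt{k_n}/p_n\to0 .
\]
The other hypotheses of Lemma \ref{lind} are given by \eqref{sq}, with $v=2\sigma^4$. Therefore
\begin{equation}\label{clt}
\frac1{\sqrt{k_n}}\sum_{i=1}^{k_n}\big(G_{i,n}^2-\sigma^2\big)\to\NN(0,2\sigma^4)\qquad\text{in distribution.}
\end{equation}
The left-hand side differs from $m^2\mathcal G_n$ by $\sqrt{k_n}\,\E W_1$, which tends to $0$.
\end{proof}

The limit law of the Taylor statistic follows from \eqref{clt}.

\begin{thm}\label{taylor}
Under the assumptions of Theorem \ref{main}, for every $\beta>0$,
\[
\sqrt{k_n}\Big(p_nT_\beta^{(n)}-\frac{\sigma^2}{m^\beta}\Big)\to\NN\Big(0,\frac{2\sigma^4}{m^{2\beta}}\Big)\qquad\text{in distribution.}
\]
\end{thm}

\begin{proof}
Let $V_n=\frac{p_n}{k_n-1}\sum_i(Y_i^{(n)}-\overline Y^{(n)})^2$. Expanding the squares around $m$ gives
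\[
(k_n-1)(V_n-\sigma^2)=\sum_{i=1}^{k_n}\big(G_{i,n}^2-\sigma^2\big)+\sigma^2-\Gamma_{k_np_n}^2 .
\]
Since $\E\Gamma_{k_np_n}^2\le C$, \eqref{clt} shows that $\sqrt{k_n}(V_n-\sigma^2)\to\NN(0,2\sigma^4)$. Also $\sqrt{k_n}(\overline Y^{(n)}-m)=\Gamma_{k_np_n}/\sqrt{p_n}\to0$ in probability. Hence, with probability tending to one,
\[
p_nT_\beta^{(n)}=V_n\big(\overline Y^{(n)}\big)^{-\beta}=V_n\big(m^{-\beta}+o_{\mathbb P}(k_n^{-1/2})\big),
\]
and Slutsky's lemma completes the proof.
\end{proof}

\begin{rmk}[Normalisation]
Theorem 3.4 of \cite{DDS} states a Gaussian limit for $\sqrt{k_n}(T_\beta^{(n)}-m^{2-\beta})$. This cannot hold as printed: $T_\beta^{(n)}\to0$ in probability, so that quantity tends to $-\infty$. Theorem \ref{taylor} is the corrected statement. It has the same limit variance, and its centring and scaling are those that \cite{DDS} uses for the intermediate quantity $g^{(n)}$ when $\beta=2$.
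\end{rmk}

\section{Statistical application}\label{s4}

Fix $\beta$ and suppose that $\sigma>0$. The constant $c=\sigma^2/m^\beta$ of the dynamic law is estimated by $\widehat c_n=p_nT_\beta^{(n)}$. By Theorem \ref{taylor}, $\sqrt{k_n/2}\,(\widehat c_n-c)/\widehat c_n\to\NN(0,1)$. Hence, for $z>0$, the interval with endpoints $\widehat c_n\big(1\pm z\sqrt{2/k_n}\big)$ covers $c$ with probability tending to $\mathbb P(|\NN(0,1)|\le z)$.

\section*{Conclusions}

The CLT for the dynamic Taylor's law holds for every stationary sequence with positive mean that satisfies the three estimates of Proposition \ref{mom}. To extend it to another notion of dependence, it is enough to check those estimates. The range \eqref{blocks} includes the common choice $p_n=\lfloor\sqrt n\rfloor$, which \cite[Theorem 3.3]{DDS} excludes.

\begin{thebibliography}{99}
\bibitem{BDLR} Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM Probab. Stat.} \textbf{12} 154--172.
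\bibitem{Bi} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.
\bibitem{CBK} Chakraborty, S., Bhattacharya, S. K. and Khare, K. (2019). Estimating accuracy of the MCMC variance estimator: a central limit theorem for batch means estimators. arXiv:1911.00915.
\bibitem{DD} Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \emph{Stochastic Process. Appl.} \textbf{106} 63--80.
\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem. \emph{Ann. Probab.} \textbf{30} 1044--1081.
\bibitem{DDS} De la Pe\~na, V., Doukhan, P. and Salhi, Y. (2020). A dynamic Taylor's law. arXiv:2010.10598.
\bibitem{DL} Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.} \textbf{84} 313--342.
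\bibitem{Dv} Dvoretzky, A. (1972). Asymptotic normality for sums of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} \textbf{2} 513--535.
\bibitem{EBK} Eisler, Z., Bartos, I. and Kert\'esz, J. (2008). Fluctuation scaling in complex systems: Taylor's law and beyond. \emph{Adv. Phys.} \textbf{57} 89--142.
\bibitem{Ib} Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} \textbf{7} 349--382.
\bibitem{PB} Pengel, A. and Bierkens, J. (2021). Strong invariance principles for ergodic Markov processes. arXiv:2111.12603.
\bibitem{SG} Sherman, M. and Goldsman, D. (2002). Large-sample normality of the batch-means variance estimator. \emph{Oper. Res. Lett.} \textbf{30} 319--326.
\end{thebibliography}

\appendix
\section{Technical tools}

\subsection{Notions of dependence}\label{a1}

The strong mixing coefficient $\alpha(q)$ is the supremum of $|\mathbb P(D\cap D')-\mathbb P(D)\mathbb P(D')|$ over $D\in\F_0$ and $D'\in\sigma(X_j:j\ge q)$. Let $U$ be a bounded real $\F_s$-measurable variable, and let $j_1,\dots,j_u\ge s+q$. Ibragimov's inequality \cite{Ib} states that, for bounded measurable $g:\R^u\to\R$,
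\begin{equation}\label{al}
|\cov(U,g(X_{j_1},\dots,X_{j_u}))|\le4\,\|U\|_\infty\|g\|_\infty\,\alpha(q).
\end{equation}
The coefficient $\theta(q)$ is the least number such that
\begin{equation}\label{th}
|\cov(U,g(X_{j_1},\dots,X_{j_u}))|\le u\,\|U\|_\infty\Lip(g)\,\theta(q)
\end{equation}
for all such $U$ and indices, and all $g$ that are Lipschitz for the $\ell^1$ norm. In \cite{DDS} the variable $U$ depends on finitely many coordinates. By martingale convergence this defines the same coefficient.

Put $b=\alpha/r$ in the first case of \eqref{dep}, and $b=\theta/(r-1)$ in the second. In both cases $b>\frac{2(r-2)}{(r-1)(r-4)}$. Since $(r-2)^2>(r-1)(r-4)$ and $2(r-2)>r-1$, it follows that
\begin{equation}\label{b}
b(r-2)>2\qquad\text{and}\qquad b(r-4)>1 .
\end{equation}

\begin{lemma}\label{covlem}
Assume \eqref{dep}, and let $s\in\Z$ and $q\ge1$. Let $A$ be a possibly empty product of variables $\xi_i$ with $i\le s$, and $B$ a product of variables $\xi_j$ with $j\ge s+q$. Suppose that they have $d\le4$ factors in all, counted with repetition. If $\eta$ is $\F_s$-measurable with values in $[-1,1]$, then
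\[
|\cov(\eta A,B)|\le Cq^{-b(r-d)} .
\]
\end{lemma}

\begin{proof}
Let $M=q^b\ge1$, and replace each factor $\xi_i$ by $(\xi_i\wedge M)\vee(-M)$. If $\xi^*$ is the largest modulus of the $d$ original factors, then each of $A$, $B$ and $AB$ changes by at most
\[
2(\xi^*)^d\,\mathbf 1_{\{\xi^*>M\}}\le2(\xi^*)^rM^{d-r}.
\]
Since $\E(\xi^*)^r$, $\E|A|$ and $\E|B|$ are at most $C$, the covariance changes by at most $CM^{d-r}$. The truncated covariance is at most $4M^d\alpha(q)$ in modulus by \eqref{al}, and at most $4M^{d-1}\theta(q)$ by \eqref{th}. By the choice of $b$, either $\alpha(q)\le CM^{-r}$ or $\theta(q)\le CM^{1-r}$. In both cases the total is at most $CM^{d-r}$.
\end{proof}

\subsection{Moments of block sums}\label{a2}

\begin{proof}[Proof of Proposition \ref{mom}]
For an integrable variable $R$ we have $\|\E_0R-\E R\|_1=\sup_\eta\cov(\eta,R)$, where $\eta$ ranges over the $\F_0$-measurable variables with values in $[-1,1]$. Fix such an $\eta$. Every covariance bound below comes from Lemma \ref{covlem}, and every sum is estimated by \eqref{b}.

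\paragraph*{\underline{First order.}}
We have $|\cov(\eta,S_p)|\le C\sum_{j\ge1}j^{-b(r-1)}\le C$, so $\|\E_0S_p\|_1\le C$.

\paragraph*{\underline{Second order.}}
Since $|\gamma_j|\le C|j|^{-b(r-2)}$ for $j\ne0$, the series $\sum_j|j\gamma_j|$ converges, and
\begin{equation}\label{var}
|p\sigma^2-\E S_p^2|=\Big|\sum_{j\in\Z}\min(|j|,p)\,\gamma_j\Big|\le C .
\end{equation}
Let $V$ be either $\eta$ or $\xi_0^2$, and let $1\le i\le j$. As $\xi_j$ is centred,
\[
\cov(V,\xi_i\xi_j)=\cov(V\xi_i,\xi_j)-\E V\cdot\cov(\xi_i,\xi_j).
\]
If $i\ge j/2$, apply Lemma \ref{covlem} to the left-hand side, with $q=i$. Otherwise apply it to the right-hand side, with $q=j-i>j/2$. Summing over $i$ and $j$ gives
\begin{equation}\label{two}
|\cov(\eta,S_p^2)|\le C\sum_{j=1}^pj^{1-b(r-2)}\le C,\qquad
|\cov(\xi_0^2,S_p^2)|\le C\sum_{j=1}^pj^{1-b(r-4)}=o(p).
\end{equation}
The first of these bounds and \eqref{var} yield $\|\E_0S_p^2-p\sigma^2\|_1\le C$.

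\paragraph*{\underline{Fourth order.}}
By stationarity $S_{p+1}$ has the law of $\xi_0+S_p$, so
\[
\E S_{p+1}^4-\E S_p^4=4\,\E(\xi_0S_p^3)+6\,\E(\xi_0^2S_p^2)+4\,\E(\xi_0^3S_p)+\E\xi_0^4 .
\]
The last two terms are bounded, because $|\E(\xi_0^3\xi_j)|\le Cj^{-b(r-4)}$. By \eqref{var} and \eqref{two}, $\E(\xi_0^2S_p^2)=\gamma_0\sigma^2p+o(p)$. By the definition of the fourth cumulant, \eqref{cum} and \eqref{var},
\begin{equation}\label{three}
\E(\xi_0S_p^3)=3\,\E(\xi_0S_p)\,\E S_p^2+\sum_{i,j,l=1}^p\kappa(X_0,X_i,X_j,X_l)
=\frac32(\sigma^2-\gamma_0)\sigma^2p+o(p).
\end{equation}
Hence $\E S_{p+1}^4-\E S_p^4=6\sigma^4p+o(p)$. Summing over $p$ gives $\E S_p^4=3\sigma^4p^2+o(p^2)$.
\end{proof}

\begin{rmk}[Cumulants]
Condition \eqref{cum} serves only to make the triple sum in \eqref{three} $o(p)$. It can be dropped whenever $b(r-4)>2$, which always holds in the strong mixing case. Indeed, for $1\le i\le j\le l$, split $\xi_0\xi_i\xi_j\xi_l=AB$ at a gap of length at least $l/3$. The cumulant equals $\cov(A,B)$ minus at most three products of two covariances, and each product has a factor that straddles the gap. By Lemma \ref{covlem} the cumulant is $\OO(l^{-b(r-4)})$. The triple sum is therefore $\OO\big(\sum_{l\le p}l^{2-b(r-4)}\big)=o(p)$.
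\end{rmk}

\end{document}
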